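# Almost Sure Stationarity of CMA-ES on the Range of Its Limiting Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente added a sufficient decrease test to evolution strategies. They proved Clarke stationarity provided that the recombined directions are dense along a subsequence of unsuccessful iterations. We dispense with this hypothesis for the mean/mean version of CMA-ES, with rank-one and rank-$\mu$ updates and cumulative step-size adaptation. If $f$ is locally Lipschitz and bounded below, then almost surely every limit point $(x_*,C_*)$ of the iterates and trace-normalized covariance matrices satisfies $0\in C_*\partial f(x_*)$.

An example shows that the factor $C_*$ cannot be deleted. It can be deleted if ill-conditioned covariance matrices are reset at certain checkpoints. The inclusion also holds for CMA-ES without the decrease test, almost surely on the event that its offspring converge to a point.

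The results require dimension $n\ge2$ and explicit inequalities on the parameters, which the default values satisfy for all $n\ge 2$. We use the standard path update without the stalling factor $h_\sigma$. In the versions with sufficient decrease, the step size is capped and the directions are bounded in mean square.

**Keywords:** Evolution strategy, covariance matrix adaptation, sufficient decrease, almost sure convergence, Clarke stationarity.

## 1 Introduction

An evolution strategy (ES) samples points around its iterate, ranks them by the objective function $f:\mathbb R^n\to\mathbb R$, and averages the best ones. CMA-ES [13] also learns the covariance matrix $C_k$ of the samples. Diouane, Gratton, and Vicente [5] proposed to accept the average only if it decreases $f$ sufficiently, and to shorten the step otherwise.

Their main result [5, Theorem 4.1] concerns the limit $x_*$ of a subsequence of unsuccessful iterates with vanishing step sizes, with $f$ Lipschitz near $x_*$. It states that $x_*$ is Clarke stationary if, along that subsequence, the averaged directions stay away from zero and their normalizations are asymptotically dense in the unit sphere. Gaussian sampling does not guarantee this density. The average is formed after selection, the subsequence depends on the samples, and $C_k$ may degenerate.

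Later work avoids density assumptions in several settings. Direct search with probabilistic descent converges on smooth functions when descent is likely enough [11], and can fail otherwise [15]. The isotropic $(1+1)$-ES is analyzed in [10, 14]. Linear convergence is known for CMA-ES on ellipsoidal functions [8], and locally, with high probability, for an isotropic ES with recombination [9]. For a related iteration on convex quadratics, the conditioning of the covariance matrix is identified in [16] as the remaining obstacle to a convergence proof. On nonsmooth functions, one can add a separate exploration step with nonvanishing lengths [12], or combine extrapolation with dense directions [7, 17]. We know of no stationarity result on general Lipschitz functions that is derived from the CMA updates themselves.

We prove that, for locally Lipschitz $f$ bounded below and $n\ge2$, almost surely
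$$0\in C_*\,\partial f(x_*)\quad\text{for every limit point }(x_*,C_*)\text{ of }(x_k,\;C_k/\operatorname{tr}C_k).\tag{1}$$
Nothing is assumed about the run, and the limit point need not come from unsuccessful iterations. In particular, a bounded condition number along a convergent subsequence certifies that its limit is Clarke stationary. The parameters must satisfy Assumption 2.1, as the default ones do. The theorem of [5] allows arbitrary distributions, whereas (1) is specific to the form of CMA-ES given in Sections 2 and 3.

The idea is as follows. Near a nonstationary point, $f$ decreases along a cone of directions, possibly a very narrow one. One fortunate generation can stretch $C_k$ along this cone, after which $f$ ranks the offspring exactly as a linear function would. With probability bounded away from zero, the updates sustain this situation until the step is no longer small, however small it was at first.

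Several ingredients have precedents. Divergence on linear functions was used to exclude nonstationary limits of smooth functions in [1] (see the account in [10]). The growth of the cumulative step size on linear functions was proved for isotropic sampling in [2]. It was suggested in [3] that covariance adaptation can remove the difficulty caused by a linear constraint. An ES is coupled with a run on a model function, through common samples, in [9]. A reduction to countably many neighborhoods, similar to ours, appears in [12].

Section 2 describes the updates, and Section 3 adds sufficient decrease. Section 4 contains the convergence theorems and the example. Section 5 checks the default parameters, and Section 6 lists open questions.

## 2 A Class of ES's with Covariance Adaptation

Let $n\ge2$, $\lambda\ge2$, and $1\le\mu\le\lambda$. Fix nonnegative weights $\omega_1,\dots,\omega_\mu$ with sum one, and constants $c_1>0$, $c_\mu\ge0$, $c_C\in(0,1)$, $c_\sigma\in(0,1]$, $d_\sigma>0$. Put
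$$\mu_f=\frac1{\sum_i\omega_i^2},\quad c=c_1+c_\mu,\quad b=\sqrt{c_C(2-c_C)\mu_f},\quad b_\sigma=\sqrt{c_\sigma(2-c_\sigma)\mu_f},\quad \chi=\mathbb E\|\mathcal N(0,I)\|.$$
The vectors $z_k^i$, for $k\ge0$ and $1\le i\le\lambda$, are independent with law $\mathcal N(0,I)$. Those of the iterations before $k$ generate the $\sigma$-algebra $\mathcal F_k$.

**Algorithm 2.1 Pure CMA-ES**

**Initialization:** Take $x_0$, $C_0\succ0$, $\sigma_0^{\rm ES}>0$, and $p_0=p_0^\sigma=0$.

**For $k=0,1,\dots$:**

1. **Offspring Generation:** Set $d_k^i=C_k^{1/2}z_k^i$ and $y_{k+1}^i=x_k+\sigma_k^{\rm ES}d_k^i$.
2. **Parent Selection:** Rank the offspring by increasing value of $f$, breaking ties by index. Write $\tilde y_{k+1}^i$ and $\tilde d_k^i$ for the ranked points and directions. Set $a_k=\sum_{i\le\mu}\omega_i\tilde d_k^i$ and $x_{k+1}=\sum_{i\le\mu}\omega_i\tilde y_{k+1}^i$.
3. **ES Updates:**
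$$\begin{aligned}
p_{k+1}&=(1-c_C)p_k+b\,a_k,\\
C_{k+1}&=(1-c)C_k+c_1p_{k+1}p_{k+1}^\top+c_\mu\textstyle\sum_{i\le\mu}\omega_i\tilde d_k^i(\tilde d_k^i)^\top,\\
p_{k+1}^\sigma&=(1-c_\sigma)p_k^\sigma+b_\sigma C_k^{-1/2}a_k,\\
\sigma_{k+1}^{\rm ES}&=\sigma_k^{\rm ES}\exp\big((c_\sigma/d_\sigma)(\|p_{k+1}^\sigma\|/\chi-1)\big).
\end{aligned}\tag{2}$$

Let $\bar\xi=\sum_{i\le\mu}\omega_i\xi_i$, where $\xi_1\ge\dots\ge\xi_\lambda$ are the order statistics of $\lambda$ independent standard normal variables. Define
$$H=\frac{2-c_C}{c_C},\qquad J=\frac{(1-c_C)^2}{c_C(2-c_C)}=\frac{(H-1)^2}{4H},\qquad\gamma=c_\mu+c_1\sqrt{\mu_fH}.$$
The following assumption is in force through Section 4.

**Assumption 2.1** *For some $\nu\in(0,\mathbb E\bar\xi\,]$, and with $m=\nu\gamma-c$,*
$$c\le\frac14,\qquad\sqrt{c_1}\,(H-1)\le1,\qquad m-m^2>\frac{\gamma^2+J\lambda c_\mu^2}{\mu_f},\qquad\nu b_\sigma>c_\sigma.$$

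A *state* is a tuple $(C,p,p^\sigma,\sigma^{\rm ES})$ with $C\succ0$, $c_1pp^\top\preceq C$, and $\sigma^{\rm ES}>0$. The updates (2) map states to states under any ranking.

## 3 CMA-ES with Sufficient Decrease

Let $\rho$ be a forcing function: it is positive and nondecreasing on $(0,\infty)$, and $\rho(\sigma)/\sigma\to0$ as $\sigma\downarrow0$. Set $\rho(0)=0$.

**Algorithm 3.1 CMA-ES, version mean/mean**

**Initialization:** In addition to the data of Algorithm 2.1, take $\beta\in(0,1)$, $0<d_{\min}\le d_{\max}$, and $0<\sigma_0\le\sigma_{\max}<\infty$.

**For $k=0,1,\dots$:**

1. **Offspring Generation:** Let $\ell_k$ be the point of $[d_{\min},d_{\max}]$ nearest to $\sqrt{\operatorname{tr}C_k}$. Set $d_k^i=C_k^{1/2}z_k^i$ and $y_{k+1}^i=x_k+\sigma_k\ell_kd_k^i/\sqrt{\operatorname{tr}C_k}$.
2. **Parent Selection:** Rank the offspring and form $a_k$ as before. Set $x_{k+1}^{trial}=\sum_{i\le\mu}\omega_i\tilde y_{k+1}^i$.
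3. **Decrease Test:** If $f(x_{k+1}^{trial})\le f(x_k)-\rho(\sigma_k)$, the iteration is successful: set $x_{k+1}=x_{k+1}^{trial}$ and $\sigma_{k+1}=\min\{\max\{\sigma_k,\sigma_k^{\rm ES}\},\sigma_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\beta\sigma_k$.
4. **ES Updates:** Apply (2), whatever the outcome of the test.

This differs from the method tested in [5] in three respects.

- The step size has a cap, which may be arbitrarily large.
- The bounds $d_{\min},d_{\max}$ apply to the root mean square length of the directions, instead of to each direction. When they are inactive, $y_{k+1}^i=x_k+\sigma_kd_k^i$.
- The path $p_k$ accumulates $a_k$ at every iteration, as in pure CMA-ES with $h_\sigma=1$.

We also study an optional safeguard. It is inspired by the usual stopping test on the condition number [13]. It costs no function evaluations and resets neither step size.

**Safeguard.** Fix any $M\ge1$. Iteration $0$ is a *checkpoint*. If $j$ is a checkpoint, the next one is the first $k>j$ such that
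$$k\ge(j+1)^2\qquad\text{or}\qquad f(x_j)-f(x_k)<\rho(\|x_k-x_j\|).\tag{3}$$
If $\operatorname{cond}(C_k)>M$ at a checkpoint $k$, replace $(C_k,p_k)$ by $(I,0)$ before Step 1.

## 4 Convergence

### 4.1 Ranking by a Linear Function

Fix a unit vector $v$. The *linear ranking* orders the directions by decreasing $v^\top d^i$. A *linear run* applies (2) with this ranking at every iteration, so it involves neither $f$ nor $x_k$. The letter $L$ denotes constants that depend only on $n$ and the parameters of Section 2. No constant in this subsection depends on $v$.

For a given state, let
$$s=\sqrt{v^\top Cv},\quad u=Cv/s^2,\quad\Pi=I-uv^\top,\quad S=\Pi C\Pi^\top=C-s^2uu^\top,\quad r=\Pi p.$$
A direction $d\sim\mathcal N(0,C)$ splits as $d=s\xi u+\eta$, where $\xi=v^\top d/s\sim\mathcal N(0,1)$ and $\eta=\Pi d\sim\mathcal N(0,S)$. These are independent because $\Pi Cv=0$. Both $\eta$ and $u-v$ are orthogonal to $v$.

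We measure the relative width of the distribution around the line $\mathbb Ru$ by
$$Z=\Phi/Y^2,\qquad\Phi=\operatorname{tr}S+c_1J\|r\|^2,\qquad Y=s+\alpha\,v^\top p,\qquad\alpha=c_1(1-c_C)/c_C.$$
Assumption 2.1 gives $\alpha\le\sqrt{c_1}/2$. Since $\sqrt{c_1}\,|v^\top p|\le s$, we have $s/2\le Y\le3s/2$. The first lemma shows that the linear ranking contracts $Z$. A subscript $+$ marks values after one update.

**Lemma 4.1** *There exist $t\in(0,1/2]$ and $\theta\in(0,1)$ such that, for every state and with $N=1+\max_i\|z^i\|$:*

*(i) under any ranking, $Z_+\le LN^4Z$ and $\|u_+-u\|\le LN^2\sqrt Z$;*

*(ii) under the linear ranking, $\mathbb EZ_+^t\le\theta Z^t$ and $\mathbb EY_+^{-2t}\le\theta Y^{-2t}$.*

**Proof.** Write $\tilde d^i=s\xi_iu+\eta_i$ and $p_+=s\varphi u+\tilde r$, where $\varphi=v^\top p_+/s$ and $\tilde r=(1-c_C)r+b\sum\omega_i\eta_i$. Put
$$G_0=1-c+c_\mu\textstyle\sum\omega_i\xi_i^2,\qquad G=G_0+c_1\varphi^2\ge\tfrac34,\qquad g=c_\mu\sum\omega_i\xi_i\eta_i.$$
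Substitution in (2) gives $s_+^2=s^2G$ and $\Pi C_+v=s(g+c_1\varphi\tilde r)$. Hence
$$u_+-u=\frac{g+c_1\varphi\tilde r}{sG},\qquad r_+=\tilde r-s\varphi(u_+-u)=\frac{G_0\tilde r-\varphi g}{G}.\tag{4}$$
By Cauchy–Schwarz, $\|G_0\tilde r-\varphi g\|^2\le G(G_0\|\tilde r\|^2+\|g\|^2/c_1)$. Since $S_+v=0$, we also have $S_+=\Pi S_+\Pi^\top\preceq\Pi C_+\Pi^\top$. Therefore
$$\Phi_+\le(1-c)\operatorname{tr}S+c_\mu\textstyle\sum\omega_i\|\eta_i\|^2+c_1(1+J)\|\tilde r\|^2+\tfrac43J\|g\|^2.\tag{5}$$

Next we bound $Y_+$ from below in two ways. From $s_+^2\ge\frac34s^2+c_1(v^\top p_+)^2$ and Cauchy–Schwarz,
$$s_+\ge\tfrac34s+\tfrac12\sqrt{c_1}\,|v^\top p_+|.$$
By concavity of the square root,
$$s_+\ge(1-c)s+c_\mu s\textstyle\sum\omega_i\xi_i+c_1v^\top p_+.$$
Using $\alpha\le\sqrt{c_1}/2$ in the first bound and $c_1+\alpha=c_1/c_C$ in the second, we obtain
$$Y_+\ge\tfrac34s,\qquad Y_+\ge Y+s\big(\gamma\textstyle\sum\omega_i\xi_i-c\big).\tag{6}$$

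Under any ranking, $|\xi_i|\le N$, $\|\eta_i\|\le N\sqrt{\operatorname{tr}S}$, $|\varphi|\le LN$, and $\|\tilde r\|\le LN\sqrt\Phi$. Thus (4)–(6) prove (i).

Under the linear ranking, conditionally on all the $\xi_i$, the $\eta_i$ are independent with law $\mathcal N(0,S)$. The conditional means of $c_1(1+J)\|\tilde r\|^2$ and $\|g\|^2$ are then $c_1J\|r\|^2+c_1\operatorname{tr}S$ and $c_\mu^2\sum\omega_i^2\xi_i^2\operatorname{tr}S$, respectively. So (5) yields
$$\mathbb E[\Phi_+\mid\xi]\le(1+U)\Phi,\qquad U=\frac{4Jc_\mu^2}{3\mu_f}\sum_{i\le\lambda}\xi_i^2.$$

Let $X=\gamma(\bar\xi-\mathbb E\bar\xi+\nu)-c$, which has mean $m$. As a function of the unordered normal variables, $\bar\xi$ is Lipschitz with constant $\mu_f^{-1/2}$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ therefore gives $\operatorname{Var}X\le\gamma^2/\mu_f$.

With $\tau=s/Y\in[2/3,2]$, (6) implies $Y_+/Y\ge\max\{1+\tau X,\tau/2\}$. The function $y\mapsto(y-1)-(y-1)^2/\tau$ is at most $\log y$ for $y\ge\tau/2$, and is increasing for $y\le1$. Consequently $\log(Y_+/Y)\ge\tau(X-X^2)$.

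The variable $V=U-2\tau(X-X^2)$ satisfies $|V|\le L(1+\sum\xi_i^2)$ and, by Assumption 2.1,
$$\mathbb EV\le\frac43\Big(\frac{J\lambda c_\mu^2+\gamma^2}{\mu_f}-m+m^2\Big)<0.$$
For a small enough $t$ we thus have $\mathbb Ee^{tV}\le1+t\,\mathbb EV+Lt^2\le\theta<1$, uniformly in the state. Given the state, $Y_+$ depends only on the $\xi_i$, so Jensen's inequality gives $\mathbb EZ_+^t\le Z^t\,\mathbb Ee^{tV}$. Finally, $(Y/Y_+)^{2t}\le e^{tV}$ because $U\ge0$. ■

For $\kappa\in(0,1/2]$, consider the cone
$$K=\{d\ne0:\ \|d-(v^\top d)v\|\le\kappa\,v^\top d\}.$$
It contains the closed ball of radius $2\kappa/3$ about $v$. Call an iteration *conical* if $K\cup(-K)$ contains all differences $d^i-d^j$ with $i\ne j$, and also the vector $\sum\omega_i\tilde d^i$ for every possible ranking.

Let $\mathcal C(\epsilon,A)$ be the set of matrices $C\succ0$ such that $ww^\top\preceq A\,C/\operatorname{tr}C$ for some $w$ with $\|w-v\|\le\epsilon$. The matrix inequality means that $w=(C/\operatorname{tr}C)^{1/2}z_w$ with $\|z_w\|^2\le A$.

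Given $\zeta\in(0,\kappa^2/3]$, call a state *thin* if $\|u-v\|\le\kappa/2$ and $Z\le\zeta$. In a thin state,
$$\operatorname{tr}C\le(1+\kappa^2)s^2,\qquad C\in\mathcal C(\kappa/2,2),\qquad\mathbb P(\text{the iteration is not conical})\le L\sqrt Z/\kappa.\tag{7}$$
The first claim follows from $\operatorname{tr}C=s^2\|u\|^2+\operatorname{tr}S$ and $\operatorname{tr}S\le\frac94Zs^2$. The second follows from $C\succeq s^2uu^\top$. For the third, each of the finitely many vectors concerned is distributed as a nonzero multiple of $s\xi u+\eta$. It lies outside $K\cup(-K)$ only if $|\xi|\le2\|\eta\|/(\kappa s)$, which has probability at most $3\sqrt Z/\kappa$.

For $k\ge1$, let $T_k\in\mathcal F_k$ be the event that iterations $0,\dots,k-1$ are conical and states $1,\dots,k$ are thin. The next lemma allows general rankings, which Section 4.3 will need.

**Lemma 4.2** *Apply (2) from a state with $C_0\in\mathcal C(\kappa/8,A)$, $A\ge2$, using an $\mathcal F_{k+1}$-measurable ranking at iteration $k$. Suppose that $\mathbb E[Z_{k+1}^t\mid\mathcal F_k]\le\theta_kZ_k^t$ on $T_k$ for all $k\ge1$, where the $\theta_k$ are deterministic and $\theta_1\cdots\theta_k\le A\bar\theta^k$ with $\bar\theta<1$. Then $\mathbb P(\bigcap_kT_k)$ has a positive lower bound that depends only on $\kappa,\zeta,A,\bar\theta$, $n$, and the parameters.*

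**Proof.** The definitions are scale invariant, so we may take $\operatorname{tr}C_0=1$. Let $w,z_w$ be as in the definition of $\mathcal C(\kappa/8,A)$. For $\Lambda\ge1$, the event
$$\Omega_\Lambda=\{\|z_0^i-(\Lambda+i)z_w\|\le\kappa/8\ \text{ for all }i\}$$
has probability bounded below in terms of $\Lambda,A,\kappa$. On this event, $\|d_0^i-(\Lambda+i)w\|\le\kappa/8$. Every difference and every weighted mean of the directions is then a nonzero multiple of a point within $3\kappa/8$ of $v$. So iteration $0$ is conical.

As $\Lambda\to\infty$, we have $\Lambda^{-1}p_1\to bw$ and $\Lambda^{-2}C_1\to(c_\mu+c_1b^2)ww^\top$, uniformly over $\Omega_\Lambda$, the ranking, and the initial state. Hence $Z_1\to0$ and $u_1\to w/(v^\top w)$, a point within $\kappa/7$ of $v$. Given $\zeta'\in(0,\zeta]$, choose $\Lambda$ so that $Z_1\le\zeta'$ and $\|u_1-v\|\le\kappa/4$ on $\Omega_\Lambda$.

Now condition on $\Omega_\Lambda$. By induction, $\mathbb E[Z_k^t\mathbf 1_{T_k}]\le A\bar\theta^{k-1}(\zeta')^t$. Call iteration $k\ge1$ bad if it is not conical, or $Z_{k+1}>\zeta$, or $\|u_{k+1}-u_k\|>\kappa/(8k^2)$. By (7), Lemma 4.1(i), and Markov's inequality, its conditional probability of being bad is, on $T_k$, at most $L'k^2\sqrt{Z_k}\le L'k^2Z_k^t$. Here $L'$ also depends on $\kappa$ and $\zeta$.

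Since $\sum_k\kappa/(8k^2)<\kappa/4$, the event $T_k$ holds if no earlier iteration is bad. The probability that some iteration is bad is thus at most $L'A(\zeta')^t\sum_kk^2\bar\theta^{k-1}$. This is less than $1/2$ for small $\zeta'$. ■

We now add the growth of the ES step size.

**Lemma 4.3** *There is $\kappa_0\in(0,1/2]$ such that, for all $\kappa\le\kappa_0$ and $A\ge2$, there are $q,D>0$ with the following property. With probability at least $q$, a linear run from any state with $C_0\in\mathcal C(\kappa/8,A)$ satisfies:*

*(a) every iteration is conical, and $C_k\in\mathcal C(\kappa/2,A)$ for all $k$;*

*(b) $\log(\sigma_k^{\rm ES}/\sigma_0^{\rm ES})\ge k/D-D(1+\|p_0^\sigma\|)$ for all $k$;*

*(c) $\limsup_k\|d_k^1-d_k^2\|=\infty$.*

**Proof.** Take $\zeta=\kappa^2/3$. By Lemmas 4.1 and 4.2, the event $T=\bigcap_kT_k$ has probability at least $2q$, for some $q>0$ independent of the state. By (7), it implies (a).

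By Lemma 4.1(ii), $\sum_k\mathbb EY_k^{-2t}<\infty$, so $s_k\to\infty$ almost surely. The variables $v^\top(d_k^1-d_k^2)/s_k$ are independent with law $\mathcal N(0,2)$. Thus (c) holds almost surely.

For (b), consider the unit vector $v_k=C_k^{1/2}v/s_k$. Since $C^{1/2}\succeq C/\sqrt{\operatorname{tr}C}$, we have $v^\top v_k\ge s_k/\sqrt{\operatorname{tr}C_k}$. Let $R_k$ be the plane rotation taking $v$ to $v_k$. On $T$, (7) gives $\|R_k-I\|=\|v_k-v\|\le\kappa$ for $k\ge1$.

The vectors $R_k^\top z_k^i$ are independent standard Gaussians, and the linear ranking orders them by their component along $v$. Hence the vectors $\hat a_k=R_k^\top C_k^{-1/2}a_k$ are independent and identically distributed. Their component along $v$ has the law of $\bar\xi$. Their orthogonal component is independent of it, with law $\mathcal N(0,(I-vv^\top)/\mu_f)$.

Define $\hat p_0=0$ and $\hat p_{k+1}=(1-c_\sigma)\hat p_k+b_\sigma\hat a_k$. Subtracting this recursion from that of $p_k^\sigma$ and summing, we find on $T$
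$$\sum_{j=1}^k\|p_j^\sigma\|\ge W_k-\frac{\|p_0^\sigma\|}{c_\sigma},\qquad W_k=\sum_{j=1}^k\|\hat p_j\|-\frac{b_\sigma}{c_\sigma}\Big(2\|\hat a_0\|+\kappa\sum_{j=1}^{k-1}\|\hat a_j\|\Big).$$

The process $\hat p_k$ differs by a geometrically vanishing term from a stationary moving average of independent vectors. The ergodic theorem [6] gives, almost surely,
$$\frac1k\sum_{j\le k}\|\hat p_j\|\to\hat\chi=\mathbb E\sqrt{P^2+Q}.$$
Here $Q$ is chi-squared with $n-1$ degrees of freedom, $P$ is independent of $Q$, and $\mathbb EP=b_\sigma\mathbb E\bar\xi/c_\sigma>1$. By convexity in $P$, and then by concavity of the square root,
$$\hat\chi\ge\mathbb E\sqrt{(\mathbb EP)^2+Q}>\mathbb E\sqrt{1+Q}\ge\chi.$$

For $\kappa\le\kappa_0$ small enough, $W_k/k$ therefore tends almost surely to a constant larger than some $\chi'>\chi$. The law of $(W_k)$ does not depend on the initial state. So there is a constant $D'$ such that, with probability at least $1-q$, $W_k\ge\chi'k-D'$ for all $k$. On the intersection of this event with $T$, the last line of (2) gives (b). ■

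### 4.2 Stationarity of Limit Points

For a Borel function $f$, let
$$f^\circ(x;d)=\limsup_{y\to x,\ w\to d,\ \tau\downarrow0}\frac{f(y+\tau w)-f(y)}\tau.$$
If $f$ is Lipschitz near $x$, this is the Clarke derivative. It is then the support function of the compact convex set $\partial f(x)$ [4].

Write $B(x,\delta)$ for an open ball. A *descent datum* is a tuple $(\bar x,v,\kappa,\delta,\varepsilon,A)$, with $\kappa\le\kappa_0$, $\delta,\varepsilon>0$, and $A\ge n$, such that $\rho(\sigma)\le\varepsilon\sigma$ for $\sigma\le\delta$ and
$$f(y')\le f(y)-\varepsilon\|y'-y\|\quad\text{whenever }y,y'\in B(\bar x,2\delta)\text{ and }y'-y\in K.\tag{8}$$
We take $v$ from a countable dense subset of the unit sphere and all other entries rational, so there are countably many data.

Suppose that $\|d\|=1$ and $f^\circ(x_*;d)<0$. Unit vectors in $K$ are within $\kappa$ of $v$. The definition of $f^\circ$ thus provides, for every rational $A\ge n$, a descent datum with
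$$x_*\in B(\bar x,\delta/2),\qquad\|d-v\|<\kappa/8.\tag{9}$$

Given a datum, call iteration $k$ *exposed* if $x_k\in B(\bar x,\delta)$ and $C_k\in\mathcal C(\kappa/2,A)$. Call it a *start* if $x_k\in B(\bar x,\delta/2)$ and $C_k\in\mathcal C(\kappa/8,A)$.

**Lemma 4.4** *Let $f$ be Borel and bounded below, and fix a descent datum. Consider Algorithm 3.1, with or without the safeguard. There is $\bar\sigma\in(0,\sigma_{\max})$ such that, almost surely, for all large $k$:*

*(i) if $k$ is exposed, then $\sigma_k\le\bar\sigma$ and its offspring lie in $B(\bar x,2\delta)$;*

*(ii) the iterations $k,\dots,2k$ are not all exposed and unsuccessful.*

**Proof.** Choose $\bar\sigma<\sigma_{\max}$ such that $\frac43\bar\sigma d_{\max}<\delta$ and $\rho(\sigma)\le\frac23\varepsilon d_{\min}\sigma$ for $\sigma\le\bar\sigma$.

Suppose that $x_k\in B(\bar x,\delta)$, $\sigma_k\le\bar\sigma$, and $C_k\in\mathcal C(\kappa/2,A')$ for some $A'$. With conditional probability at least some $q(A')>0$, all the $z_k^i$ lie within $\kappa/6$ of $z_w$. Then $a_k/\sqrt{\operatorname{tr}C_k}$ is within $2\kappa/3$ of $v$, so it belongs to $K$ and has length in $[2/3,4/3]$. By (8),
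$$\mathbb P\big(k\text{ is successful and }f(x_k)-f(x_{k+1})\ge\tfrac23\varepsilon d_{\min}\sigma_k\mid\mathcal F_k\big)\ge q(A').\tag{10}$$

As $f$ is bounded below, (10) shows that the sum of $\sigma_k$ over the exposed iterations with $\sigma_k\le\bar\sigma$ has finite expectation. At such an iteration, some offspring leaves $B(\bar x,2\delta)$ with conditional probability at most $\lambda\sigma_k^2d_{\max}^2/\delta^2$. Almost surely, this happens only finitely often.

Now let $k$ be exposed with $\sigma_k>\bar\sigma$. Let $k'>k$ be the first index with $\beta^{k'-k}\sigma_k\le\bar\sigma$. Since $\sigma_k\le\sigma_{\max}$, we have $k'-k\le l$ for a constant $l$. With probability bounded below, $\|z_j^i\|\le1$ for all $i$ and all $k\le j<k'$. Each of these updates then satisfies $C_{j+1}\succeq\frac34C_j$ and $\operatorname{tr}C_{j+1}\le L\operatorname{tr}C_j$, while a reset gives $I\in\mathcal C(0,n)$. So $C_{k'}\in\mathcal C(\kappa/2,A')$ for a constant $A'$. If none of these iterations succeeds, (10) applies at $k'$.

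Hence, with conditional probability at least some $q'>0$, one of the iterations $k,\dots,k+l$ succeeds with a step size above $\beta\bar\sigma$. A run has at most $(f(x_0)-\inf f)/\rho(\beta\bar\sigma)$ such successes, and each is counted for at most $l+1$ values of $k$. The expected number of exposed iterations with $\sigma_k>\bar\sigma$ is therefore finite. This proves (i).

By (10), the probability that $k,\dots,2k$ are all exposed and unsuccessful, with step sizes at most $\bar\sigma$, is at most $(1-q(A))^{k+1}$. The Borel–Cantelli lemma and (i) give (ii). ■

We can now prove the main result.

**Theorem 4.1** *Let Assumption 2.1 hold, and let $f$ be Borel and bounded below. For Algorithm 3.1 without the safeguard, almost surely every limit point $(x_*,C_*)$ of $(x_k,C_k/\operatorname{tr}C_k)$ satisfies*
$$f^\circ(x_*;d)\ge0\quad\text{for all }d\in\operatorname{range}C_*.\tag{11}$$
*If $f$ is Lipschitz near $x_*$, then $0\in C_*\partial f(x_*)$. If, in addition, $\operatorname{cond}(C_k)$ is bounded along some subsequence with $x_k\to x_*$, then $x_*$ is Clarke stationary.*

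**Proof.** Suppose that $f^\circ(x_*;d)<0$ for a unit vector $d=C_*y$. Choose a datum satisfying (9) with $A\ge\|y\|^2$. Put $\hat C_k=C_k/\operatorname{tr}C_k$ and $w_k=\hat C_ky$. Then $w_k^\top\hat C_k^{-1}w_k\le\|y\|^2$, and $w_k\to d$ along the subsequence that defines the limit point. So this datum has infinitely many starts. As the data are countable, it suffices to show that a fixed datum almost surely has only finitely many starts.

Let $E_j$ be the event that $j$ is a start and that the linear run from state $j$, driven by the same vectors $(z_k^i)_{k\ge j}$ as the algorithm, satisfies (a)–(c) of Lemma 4.3. Then $\mathbb P(E_j\mid\mathcal F_j)\ge q$ whenever $j$ is a start. For each $l$, Lévy's zero-one law [6] states that $\mathbb P(\bigcup_{i\ge l}E_i\mid\mathcal F_j)$ tends almost surely to the indicator of $\bigcup_{i\ge l}E_i$. Therefore, almost surely,
$$\text{if there are infinitely many starts, then infinitely many }E_j\text{ occur.}\tag{12}$$

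Assume that there are infinitely many starts. Choose $j$ such that $E_j$ occurs, the conclusions of Lemma 4.4 hold from $j$ on, and $f(x_j)-\lim_kf(x_k)<\varepsilon\delta/2$. We claim that, for all $k\ge j$, the algorithm has the same state as this linear run, and
$$\varepsilon\|x_k-x_j\|\le f(x_j)-f(x_k).\tag{13}$$

Both statements hold at $j$. Suppose that they hold at $k$. Then $\|x_k-x_j\|<\delta/2$, so by (a) iteration $k$ is exposed and conical. By Lemma 4.4(i), its offspring lie in $B(\bar x,2\delta)$, and so does the trial point. If $v^\top d_k^i>v^\top d_k^{i'}$, then $d_k^i-d_k^{i'}\in K$, and (8) gives $f(y_{k+1}^i)<f(y_{k+1}^{i'})$. The ranking is thus linear, and the states agree at $k+1$.

If $a_k\in-K$, then by (8) the trial point increases $f$ and is rejected. If $a_k\in K$, an accepted step decreases $f$ by at least $\varepsilon$ times its length. So (13) holds at $k+1$, and the claim is proved.

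All iterations from $j$ on are therefore exposed. By Lemma 4.4, they have $\sigma_k\le\bar\sigma$, and infinitely many of them succeed. By (b), $\sigma_k^{\rm ES}\to\infty$. A late success then sets $\sigma_{k+1}=\sigma_{\max}>\bar\sigma$, a contradiction. This proves (11).

In the Lipschitz case, the compact convex set $C_*\partial f(x_*)$ has the nonnegative support function $y\mapsto f^\circ(x_*;C_*y)$, so it contains $0$. Finally, a subsequence with bounded condition numbers has a nonsingular limit point $C_*$. ■

For example, if $f$ is continuously differentiable and $\{f\le f(x_0)\}$ is bounded, then $C_k\nabla f(x_k)/\operatorname{tr}C_k\to0$ almost surely. With the safeguard, the matrix disappears from the conclusion.

**Theorem 4.2** *Let Assumption 2.1 hold, and let $f$ be Borel and bounded below. For Algorithm 3.1 with the safeguard, almost surely every limit point $x_*$ of $\{x_k\}$ satisfies $f^\circ(x_*;d)\ge0$ for all $d\in\mathbb R^n$. Thus $x_*$ is Clarke stationary if $f$ is Lipschitz near it.*

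**Proof.** Let $j(k)$ be the last checkpoint not exceeding $k$. By (3), $j(k)\to\infty$ and
$$\rho(\|x_k-x_{j(k)}\|)\le f(x_{j(k)})-f(x_k)\to0.$$
Every limit point of the iterates is therefore a limit of iterates at checkpoints. At a checkpoint, $C_j/\operatorname{tr}C_j\succeq I/(nM)$. If the conclusion fails, some datum with $A\ge nM$ thus has infinitely many starts that are checkpoints.

The proof of (12) applies to these starts. Choose $j$ among them as in the previous proof; it can be taken arbitrarily large. Inequality (13) and the bound $\rho(\sigma)\le\varepsilon\sigma$ on $[0,\delta]$ rule out the second condition in (3). Hence no checkpoint occurs for $j<k<(j+1)^2$, and the induction remains valid in this range. All these iterations are exposed and have $\sigma_k\le\bar\sigma$.

By (2), $\sigma_j^{\rm ES}\ge\sigma_0^{\rm ES}e^{-jc_\sigma/d_\sigma}$. Moreover, $\|p_j^\sigma\|\le b_\sigma\sum_{k<j}\max_i\|z_k^i\|=O(j)$ almost surely. By (b), there is then an integer $l\ge1$, depending on the run but not on $j$, such that $\sigma_k^{\rm ES}\ge\sigma_{\max}$ for $lj\le k<(j+1)^2$.

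Take $j$ so large that $2lj+1<(j+1)^2$. By Lemma 4.4(ii), some iteration $k\in[lj,2lj]$ succeeds. Then $\sigma_{k+1}=\sigma_{\max}>\bar\sigma$, a contradiction. ■

The same coupling applies without the decrease test.

**Theorem 4.3** *Let Assumption 2.1 hold, and let $f$ be Borel. For Algorithm 2.1, the following holds almost surely. If all the offspring sequences $\{y_k^i\}_k$ converge to one point $x_*$, then (11) holds for every limit point $C_*$ of $C_k/\operatorname{tr}C_k$.*

**Proof.** On this event $x_k\to x_*$. If (11) fails, then some datum satisfying (9) has infinitely many starts, as in the proof of Theorem 4.1. The proof of (12) is unchanged. So $E_j$ occurs for some $j$ from which on all offspring lie in $B(\bar x,2\delta)$. By (a), (8), and induction, the ranking is linear from $j$ on. Then (b) and (c) show that $\|y_{k+1}^1-y_{k+1}^2\|=\sigma_k^{\rm ES}\|d_k^1-d_k^2\|$ is unbounded, a contradiction. ■

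### 4.3 An Example of Failure

The range of $C_*$ in Theorem 4.1 cannot be replaced by $\mathbb R^n$. The same example shows that the density hypothesis of [5] can fail for Algorithm 3.1.

**Theorem 4.4** *Consider Algorithm 3.1 without the safeguard, with $x_0=0$ and any parameters satisfying Assumption 2.1. There is a globally Lipschitz function $f$, bounded below, for which $0$ is not Clarke stationary and, with positive probability, all iterations are unsuccessful and all $a_k$ lie in a fixed proper double cone.*

**Proof.** Let $\varepsilon=\beta^l<1/3$, where the integer $l$ is chosen below. For $j\in\mathbb Z$, put $I_j=[3\varepsilon^{j+1},\varepsilon^j]$. Define $h(0)=0$ and
$$h(\tau)=2\varepsilon^{j+1}-\varepsilon\tau\quad\text{for }|\tau|\in I_j,$$
and interpolate linearly on the remaining intervals. Then $h$ is $\frac32$-Lipschitz and $h(\tau)\ge\varepsilon|\tau|$. With $e_1,e_2$ the first two coordinate vectors, let
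$$f(x)=h(e_1^\top x)+\sin(e_2^\top x).$$
Then $f\ge-1$ and $f^\circ(0;-e_2)=-1$.

Take $v=e_1$ and $\kappa=\varepsilon/2$. Since $f\ge0=f(0)$ on $K\cup(-K)$, a conical iteration at $0$ is unsuccessful. On $T_k$ we thus have $x_k=0$ and $\sigma_k=\beta^k\sigma_0$. It suffices to verify the hypothesis of Lemma 4.2.

Let $P_k$ be the conditional probability that the ranking at iteration $k$ is not linear. Lemma 4.1 and Cauchy–Schwarz give
$$\mathbb E[Z_{k+1}^t\mid\mathcal F_k]\le(\theta+L\sqrt{P_k})Z_k^t.$$
Choose $\delta>0$ with $\theta'=\theta+L\sqrt{2\delta}<1$. Choose $\Lambda$ such that $\lambda$ independent standard normal variables all have absolute values in $[1/\Lambda,\Lambda]$ with probability at least $1-\delta$.

Call $k$ regular if the interval $\beta^k\sigma_0[d_{\min}/(2\Lambda),\,\Lambda d_{\max}]$ is contained in some $I_j$. Regularity has period $l$ in $k$. Each period has at most
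$$l_0=1+\log(6\Lambda^2d_{\max}/d_{\min})/\log(1/\beta)$$
irregular indices, and $l_0$ does not depend on $l$. Choose $l$ so large that $(\theta')^{l-l_0}(1+L)^{l_0}<1$. Then choose $\zeta$ so small that the probability in (7) is at most $\delta$.

Let $k$ be regular. On $T_k$, with conditional probability at least $1-2\delta$, iteration $k$ is conical and all the numbers $|e_1^\top y_{k+1}^i|$ lie in one $I_j$. On $I_j\cup(-I_j)$, the function $h$ coincides with a single affine function of slope $-\varepsilon$. Since $\kappa<\varepsilon$, the ranking is then linear. Thus $P_k\le2\delta$.

Lemma 4.2 now applies for $A$ large enough, with $\theta_k=\theta'$ at regular indices and $\theta_k=1+L$ at the others. ■

## 5 The Default Parameters

The default values [13], also used in [5], are $\lambda=4+\lfloor3\log n\rfloor$, $\mu=\lfloor\lambda/2\rfloor$, $\omega_i\propto\log\frac{\lambda+1}{2i}$, and
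$$c_1=\frac2{(n+1.3)^2+\mu_f},\qquad c_\mu=\min\Big\{1-c_1,\ \frac{2(\mu_f-2+1/\mu_f)}{(n+2)^2+\mu_f}\Big\},$$
$$c_C=\frac{4+\mu_f/n}{n+4+2\mu_f/n},\qquad c_\sigma=\frac{\mu_f+2}{n+\mu_f+5}.$$
The value of $d_\sigma>0$ plays no role in Assumption 2.1.

**Proposition 5.1** *For every $n\ge2$, these values satisfy Assumption 2.1 with $\nu=0.94$.*

**Proof.** We first bound $\mathbb E\bar\xi$. The sum $\sum_{i\le\lambda}(\lambda+1-2i)\xi_i=\sum_{i<j}(\xi_i-\xi_j)$ has mean $\lambda(\lambda-1)/\sqrt\pi$. By symmetry, the terms with $i\le\mu$ contribute half of this mean. Their coefficients add up to $\mu(\lambda-\mu)\le\lambda^2/4$. Since $\lambda\ge6$, weights proportional to $\lambda+1-2i$ would give
$$\mathbb E\bar\xi\ge2(1-1/\lambda)/\sqrt\pi>0.94.$$
The ratio of the default weights to these weights decreases in $i$, because $-\log x/(1-x)$ decreases on $(0,1)$. As $\mathbb E\xi_i$ also decreases, Chebyshev's sum inequality gives the same bound for the default weights.

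For $2\le n\le9$, the first three inequalities of Assumption 2.1 follow by direct evaluation, as shown in Table 1.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\mu_f$ | 2.03 | 2.25 | 2.60 | 2.60 | 2.84 | 2.84 | 3.17 | 3.17 |
| $c$ | .213 | .148 | .116 | .085 | .071 | .056 | .051 | .042 |
| $\sqrt{c_1}(H-1)$ | .47 | .49 | .51 | .53 | .55 | .56 | .57 | .58 |
| $m-m^2$ | .127 | .105 | .092 | .076 | .068 | .059 | .055 | .048 |
| $(\gamma^2+J\lambda c_\mu^2)/\mu_f$ | .075 | .038 | .024 | .014 | .011 | .007 | .006 | .005 |

Table 1: Rounded values of the quantities in Assumption 2.1.

Let $n\ge10$. Then $10\le\lambda\le n$ and $\mu_f\le\mu\le n/2$. Also,
$$\mu_f\ge1/\omega_1\ge\sum_{i\le4}\big(1-\log i/\log5.5\big)>2.$$
From $H=(2n^2+4n+3\mu_f)/(4n+\mu_f)$ we get $4(n+2)/9\le H\le n/2+1$, so $H\ge16/3$ and $\mu_f/H\le9/8$. The bounds $c_1\le2/(n+1)^2$ and $c_\mu\le c_1(\mu_f-1)$ now give the first two inequalities.

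Put $\Gamma=c_1\sqrt{\mu_fH}$, so that $\Gamma\le1/(n+1)$. Then
$$\Gamma\ge m\ge\Gamma\big(0.94-(\mu_fH)^{-1/2}-0.06\sqrt{\mu_f/H}\big)>\Gamma/2.$$
Since $J\le H/4$,
$$m^2+\frac{\gamma^2+J\lambda c_\mu^2}{\mu_f}\le\Gamma^2\Big(1+(\mu_f^{-1/2}+H^{-1/2})^2+\frac\lambda4\Big)\le\Gamma\,\frac{2.4+n/4}{n+1}<\frac\Gamma2.$$
This proves the third inequality.

Finally, for every $n\ge2$ we have $\nu b_\sigma/c_\sigma\ge\nu\sqrt{\mu_f}>0.94\sqrt2>1$. ■

## 6 Conclusions and Future Work

For the form of CMA-ES studied here, under Assumption 2.1, the updates themselves yield almost sure stationarity on the range of every limiting normalized covariance matrix. On locally Lipschitz functions bounded below, Algorithm 3.1 can therefore approach a nonstationary point only through degeneration of $C_k$. This failure does occur, and the safeguard prevents it.

We have not treated the factor $h_\sigma$, negative weights, large covariance learning rates, or the max/max and max/mean versions of [5]. The proofs give no useful rate of convergence. It also remains open whether the safeguard can be dropped on natural classes of functions, such as real analytic ones, since the example of Section 4.3 oscillates on infinitely many scales.
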